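# Regret Barriers for Sequence Layers: The Delta Rule Is Near-Optimal Among Polynomial-Size Linear Recurrences with Local Gates and Linear Read-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Scored as online regressors on $T$ key–value pairs in dimension $d$, linear attention has at least linear regret, the delta rule has regret $O(\sqrt T)$, and the mesa layer has regret $O(d\log T)$. These facts concern three update rules. They leave open whether better gates or a larger state can lift one family of layers to the level of the next. We answer this for a single layer whose update and read-out are affine in an $n$-dimensional real state, with gates that are arbitrary functions of time and of a constant number of recent tokens.

If $d\ge6$ and $n+1\le e^{d-3}$, every such layer has worst-case regret $\Omega(\sqrt T/\log(n+1))$ at every horizon, and none is strongly adaptive. No assumption on stability or precision is needed. For fixed $d\geq 6$ and $0<\alpha<\frac12$, regret $T^{1/2-\alpha}$ requires state dimension $T^{\alpha(d-3)-o(1)}$, and $T^{2\alpha d+o(1)}$ suffices.

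Now suppose also that the transitions are diagonal with entries in $[-1,1]$, that the other gates are bounded by $W$, and that $\log(2nWT)\le cd^{1/3}$. Then the regret is $\Omega(T/\log^4(2nWT))$, on noiseless streams where the delta rule loses at most $\frac12$ in total.

## 1 Introduction

How far can a linear RNN be improved while it stays linear? Recent designs add selective decays (Gu & Dao, 2024; Yang et al., 2024a), corrective writes (Yang et al., 2024b; 2025) and richer transitions (Peng et al., 2025; Siems et al., 2025). All keep the recurrence affine in the state, which allows parallel training.

Anonymous (2027) proposed comparing layers by *in-context regret*, and placed linear attention, DeltaNet and the mesa layer on three levels. That paper's memory–regret tradeoff is stated against a comparator that memorizes. Against the linear comparator, which defines the three levels, its lower bounds concern individual rules.

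Counting memory cannot explain the levels. The mesa layer stores only $O(d^2)$ numbers, and a linear RNN may store many more. So we ask: **what is the best regret of an entire family, over all gates and all transitions?** Table 1 summarizes the answer.

**Table 1: Best worst-case regret of each family.** Here $d\to\infty$, the quantities $n,W,T$ are polynomial in $d$, and gates see a constant number of tokens. Tildes hide powers of $\log d$. The first two rows have a linear read-out.

| Family | Examples | Best regret | Source |
|---|---|---|---|
| Diagonal transitions in $[-1,1]$ | linear attention, GLA, Mamba | $\tilde\Theta(T)$ | Theorem 3.5 |
| Arbitrary transitions | DeltaNet, RWKV-7, DeltaProduct | $\tilde\Theta(\sqrt T)$ | Theorem 3.2 |
| Nonlinear read-out | mesa layer | $O(d\log T)$ | Vovk (2001) |

All our results concern one layer with locally computed gates (Definition 2.1).

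- **A $\sqrt T$ barrier for linear recurrences** (§3.2). With a linear read-out, $d\ge6$ and $n+1\le e^{d-3}$, no layer improves on the plain delta rule by more than a factor $O(\log(n+1))$. The gates may see the last $\sqrt T$ tokens.
- **Local gates cannot reconcile retention and tracking** (§3.2). Such a layer with static regret $R$ has nearly linear regret on some interval of length about $T/R$, provided that this length exceeds the gates' window.
- **A nearly linear barrier for real diagonal layers** (§3.3). With decays in $[-1,1]$, and with state, weights and horizon polynomial in $d$, the regret is $T/\mathrm{polylog}(d)$ even without noise.
- **The state cost of passing the $\sqrt T$ barrier** (§4). For fixed $d\ge6$, we determine the state dimension needed for regret $T^{1/2-\alpha}$ up to a constant factor in the exponent.

The lower bounds share one idea. We hide a direction in which the keys have a small amplitude $a$. Low regret forces an averaged prediction to change quickly with $a$. The architecture forces the same average to be close to a polynomial of low degree. Bernstein's inequality shows that the two requirements conflict.

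## 2 Layer families as classes of online learners

**Setting.** At time $t\le T$ the layer sees a unit key $k_t\in\mathbb R^d$, predicts $\hat v_t$, and then sees $v_t\in[-1,1]$. We call $x_t=(k_t,v_t)$ a token. For an interval $I\subseteq[T]$, let

$$R_I(u)=\tfrac12\sum_{t\in I}\big[(\hat v_t-v_t)^2-(\langle u,k_t\rangle-v_t)^2\big],\qquad R_I=\max_{\|u\|\le1}R_I(u).$$

The worst-case static and interval regrets are

$$\mathcal R_T=\sup_{\text{streams}}\mathbb E R_{[T]},\qquad \mathcal A_m=\sup_{\text{streams}}\ \max_{|I|=m}\mathbb E R_I .$$

Streams are fixed in advance, and the expectation is over any randomness in the layer. Our lower bounds extend to vector values by using only the first coordinate. Logarithms are natural unless marked, and $c,C>0$ denote universal constants.

**Definition 2.1 (Linear recurrence).** *A linear recurrence with dimension $n\ge1$ and window $w\ge0$ computes*

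$$h_0=0,\qquad \hat v_t=\langle c_t,h_{t-1}\rangle+e_t,\qquad h_t=A_th_{t-1}+b_t\in\mathbb R^n. \tag{1}$$

*The gates $A_t,b_t$ are functions of $x_{t-w},\dots,x_t$. The gates $c_t,e_t$ are functions of $x_{t-w},\dots,x_{t-1},k_t$. These functions are bounded and measurable but otherwise arbitrary. They may depend on $t$, on $T$ and on a random seed.*

*The recurrence is* real diagonal with range $W\ge1$ *if every $A_t$ is diagonal with entries in $[-1,1]$ and all entries of $b_t,c_t,e_t$ lie in $[-W,W]$.*

### 2.1 Existing layers are linear recurrences

The following holds by flattening the matrix states into a vector.

**Proposition 2.2 (Correspondences).** *Suppose that gates are computed from the window.*

1. *Unnormalized linear attention with any bounded feature map, gated linear attention (GLA) and real-valued Mamba are real diagonal recurrences.*
2. *DeltaNet, Gated DeltaNet, DeltaProduct and the RWKV-7 state update are linear recurrences. So is gradient descent on a linear memory under squared loss, with momentum, weight decay or mini-batches.*
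3. *A locally gated sum of heads of these kinds is a linear recurrence. Its dimension is the sum of the heads' dimensions.*

The window accommodates short convolutions and sliding-window attention placed before the recurrence.

**Remark 2.3 (Scope).** As in Anonymous (2027), we score the layer's own prediction. Definition 2.1 excludes normalizing or clipping that prediction. It also excludes gates that depend on the state or on the output of an earlier recurrent layer. Thus the mesa layer (von Oswald et al., 2026), Preconditioned DeltaNet (Tumma et al., 2026), and the KT-Delta and SA-Ladder layers of Anonymous (2027) lie outside the class.

## 3 The regret hierarchy of families

All proofs are in Appendix A. We have not optimized constants, and the bounds should be read asymptotically.

### 3.1 Upper bounds: the reference rates

**Proposition 3.1 (Known rates).** *(a) The delta rule with step $1/(1+\sqrt T)$ has $\mathcal R_T\le\sqrt T+\frac12$. With step $1$, its total loss is at most $\frac12$ on any stream that some $\|u\|\le1$ fits exactly (cf. Cesa-Bianchi et al., 1996).*

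*(b) The mesa layer with unit ridge, which is the Vovk–Azoury–Warmuth forecaster, has $\mathcal R_T\le\frac12+\frac d2\log(1+T/d)$ (Vovk, 2001; Azoury & Warmuth, 2001).*

The delta rule is a linear recurrence with $n=d$ and $w=0$. By (b), any lower bound much larger than $d\log T$ must use the architecture.

### 3.2 The first lower bound: linearity costs $\sqrt T$

For $d\ge6$, the state dimension enters through

$$p=8+\Big\lceil 2(d-3)\big((n+1)^{1/(d-3)}-1\big)\Big\rceil. \tag{2}$$

We always have $p\le2d(n+1)^{1/(d-3)}$. If $n+1\le e^{d-3}$, then $p\le9+4\log(n+1)$.

**Theorem 3.2 (State–regret tradeoff against the linear comparator).** *Let $d\ge6$. Every linear recurrence with dimension $n$ and window $w$ satisfies the following.*

(a) Retention or tracking. *For every integer $m$ with $\max(w,1)\le m\le T/2$,*

$$\mathcal R_T>\frac{T}{2048\,m}\qquad\text{or}\qquad \mathcal A_m\ge\frac{m}{576\,p^2}.$$

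(b) Static regret. *For every $T\ge1$, with the convention $T/0=\infty$,*

$$\mathcal R_T\ \ge\ 10^{-4}\min\Big\{\frac{\sqrt T}{p},\ \frac Tw\Big\}.$$

The hard stream repeats each key $m$ times. Every key has amplitude $\pm\sigma$ in a hidden direction $z$, with $\sigma\approx m^{-1/2}$, and the values are noisy readings of that amplitude. One block is too short to reveal the sign reliably. A layer with small regret must therefore read the amplitude from its state.

Over one block, the predictions are bilinear in the old state and in a function of the new tokens. We show that such a low-rank response cannot saturate until it reaches size about $1/p$. Hence, for some other amplitude, the layer predicts values of that size over a whole block even though the values are pure noise. This costs about $m/p^2$. Balancing against $T/m$ gives (b).

A learner is *strongly adaptive* if its regret on every interval $I$ is at most $K\sqrt{|I|}$, with $K$ polylogarithmic in $T$. Nonlinear mixtures of $O(\log T)$ projected delta rules achieve this (Daniely et al., 2015; Jun et al., 2017), and SA-Ladder follows that design.

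**Corollary 3.3 (Interval regret).** *Let $d\ge6$ and $w\le T^{1/3}$. If a linear recurrence has $\mathcal A_m\le K\sqrt m$ for all $m\le T$, then $K\ge c\,T^{1/6}p^{-4/3}$.*

So a fixed bank of time scales, selected by local gates and read linearly, cannot replace a mixture that reacts to its own errors.

Read-outs of low degree do not escape the barrier either.

**Corollary 3.4 (Polynomial read-outs).** *Replace the read-out in (1) by a polynomial of degree $q\ge1$ in $h_{t-1}$, with coefficients computed from the window as before. If $d\ge6$, $w\le\sqrt T$ and $q\log(n+1)\le d-3$, then*

$$\mathcal R_T\ge \frac{c\sqrt T}{q\log(n+1)}.$$

This covers a mesa layer whose linear solve is replaced by a few Richardson or Chebyshev steps with state-independent coefficients. It does not cover conjugate gradients, which divides by functions of the state.

### 3.3 The second lower bound: real diagonal layers pay almost $T$

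**Theorem 3.5 (Diagonal barrier).** *Let $L=16+\lceil2\log_2(nWT)\rceil$, and suppose that $d\ge5000L^3$. For every real diagonal recurrence with dimension $n$, window $w$ and range $W$, there is a stream, fitted exactly by some $\|u\|\le1$, on which*

$$\mathbb E R_{[T]}\ \ge\ 10^{-7}\,\frac{T}{(w+1)L^4}.$$

The delta rule loses at most $\frac12$ on the same stream, using $d$ numbers. For $w=0$, the proof draws tokens i.i.d. from a distribution with one direction of small variance. The failure therefore needs no repeated keys, no drift and no noise.

## 4 A linear recurrence that passes the barrier

Theorem 3.2 weakens as $n^{1/d}$ grows. This dependence is real.

Cut time into chunks of length $m$. Keep $G\in\mathbb R^{d\times d}$ and $y\in\mathbb R^d$, both initially zero. At each token, compute

$$\hat v_t=k_t^\top\pi\big(G+k_tk_t^\top/\lambda\big)\,y,\qquad G\leftarrow G+k_tk_t^\top/\lambda,\qquad y\leftarrow y+v_tk_t/\lambda. \tag{3}$$

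At the end of each chunk, set $y\leftarrow\pi(G)y$ and then $G\leftarrow0$.

With $\pi(G)=(I+G)^{-1}$, this is the mesa layer restarted around its previous solution. Restarts keep the condition number small, so $\pi$ can be replaced by a polynomial of moderate degree. Storing all monomials in $G$ would linearize (3), but with an exponent of order $d^2$. A determinant identity lowers the exponent to $2d$.

**Theorem 4.1 (Linearized mesa layer).** *Let $d\ge2$, $\Lambda=\log(1+T)$ and $2d\Lambda\le R\le\sqrt T$. There is a deterministic linear recurrence with window $0$, regret $\mathcal R_T\le R$, and dimension*

$$n\le\big(C\Lambda^{3/2}\sqrt T/R\big)^{2d}.$$

**Corollary 4.2 (Design frontier).** *Let $d\ge6$ and $2d\Lambda\le R\le\sqrt T$. Let $n^\star$ be the least dimension of a linear recurrence with window at most $\sqrt T$ and $\mathcal R_T\le R$. Then*

$$\Big(\frac{c\sqrt T}{dR}\Big)^{d-3}-1\ \le\ n^\star\ \le\ \Big(\frac{C\Lambda^{3/2}\sqrt T}{R}\Big)^{2d}.$$

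*In particular, for fixed $d$, fixed $\alpha\in(0,\frac12)$ and $R=T^{1/2-\alpha}$,*

$$T^{\alpha(d-3)-o(1)}\le n^\star\le T^{2\alpha d+o(1)}.$$

The construction is not meant to be practical. It shows how much linear state is needed to replace the matrix inversion in the mesa read-out.

## 5 Related work

**Regret and state size of sequence layers.** The protocol and the three reference levels come from Anonymous (2027). Alvarez (2026) shows that exact ridge regression needs a state of quadratic dimension, even with a nonlinear decoder. That result concerns reproducing one algorithm, while ours concern every way of attaining its regret. Song (2026) uses Hankel rank to bound the state that affinely gated recurrences need for long-memory forecasting. Arda et al. (2026) compare attention and state-space models by Bayes regret. We know of no earlier regret lower bound above $d\log T$ that covers all linear recurrences of superquadratic dimension.

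**Expressivity of linear RNNs.** Diagonal and non-diagonal transitions have been separated through function approximation (Cirone et al., 2024) and state tracking (Grazzi et al., 2025; Shakerinava et al., 2026). Merrill et al. (2026) relate linear RNNs to weighted automata. Zattra et al. (2026) separate scalar input-gated models from state-gated ones. Our separations are quantitative, and they concern the regression task from which the delta and mesa layers were derived.

**Memory-bounded learning.** Sharan et al. (2019) and Blanchard (2024) prove lower bounds for regression and feasibility with fewer than about $d^2$ bits. Theorem 3.2 restricts the form of the computation instead, and allows exponentially many exact real numbers.

**Techniques.** The rank factorization of a linear recurrence is classical (Fliess, 1974). Lemma A.2 adapts Razborov's (2003) passage from trace norm to low-degree polynomials; Daniely (2017) uses a related argument with spherical harmonics. Lemma A.3 extends the hypercontractive analysis of random equators by Klartag & Regev (2011) to complex latitudes. Low-degree approximation of product functions also appears in Gopalan et al. (2015). Lemma A.4 is an algebraic form of the boson–fermion representation of a resolvent (Efetov, 1983).

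## 6 Outlook

Within our model, and with parameters as in Table 1, new gates and larger states improve worst-case regret by logarithmic factors at most. A polynomial gain over the delta rule requires some use of the history that is not linear.

Three questions remain. The exponents in Corollary 4.2 differ by a factor of about two. Theorem 3.5 does not cover input-dependent complex phases or horizons beyond $\exp(cd^{1/3})$. Finally, our arguments do not handle clipped or normalized read-outs.

## A Proofs

### A.1 Preliminaries

Let $d\ge6$ and fix a unit vector $k_\circ\in\mathbb R^d$. We call the token $(k_\circ,0)$ a *blank*. Let $S$ be the unit sphere of $k_\circ^\perp$, with its uniform probability measure. Every multiple of a point of $S$ fits blanks exactly.

For $a\in[-1,1]$, let $\mu_a$ be the law of $(z,k)$, where $z$ is uniform on $S$ and $k$ is uniform on the section $\{k\in S:\langle z,k\rangle=a\}$. The uniform measure on $S\times S$ is a mixture of the $\mu_a$. Let $\mathsf T_ag(z)$ be the mean of $g$ over this section, and let $g_j$ be the degree-$j$ spherical harmonic component of $g$.

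We use three classical facts.

**(F1) Funk–Hecke and Laplace formulas** (Atkinson & Han, 2012, Ch. 2). In $L^2(S)$,

$$\mathsf T_ag=\sum_{j\ge0}P_j(a)g_j,\qquad P_j(a)=\mathbb E\,\omega^j,\qquad \omega=a+i\sqrt{1-a^2}\,\xi,$$

where $\xi$ is the first coordinate of a uniform unit vector in $\mathbb R^{d-2}$. Odd moments of $\xi$ vanish, so $P_j$ is a real polynomial of degree $j$ and its formula also holds for complex $a$.

**(F2) Hypercontractivity** (Duoandikoetxea, 1987). On any sphere, a harmonic $Y$ of degree $j$ satisfies $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$.

**(F3) Bernstein's inequality** (Borwein & Erdélyi, 1995). A real polynomial $g$ of degree at most $q$ satisfies, for $|a|<\rho$,

$$|g'(a)|\le \frac{q\max_{[-\rho,\rho]}|g|}{\sqrt{\rho^2-a^2}}.$$

**Proof of Proposition 3.1(a).** Write the rule as $u_t=u_{t-1}+\beta r_tk_t$, with $u_0=0$ and $r_t=v_t-\langle u_{t-1},k_t\rangle$. Put $r_t^*=v_t-\langle u,k_t\rangle$. Then

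$$\|u_t-u\|^2-\|u_{t-1}-u\|^2=2\beta r_t(r_t^*-r_t)+\beta^2r_t^2.$$

If $\beta=1$ and $r^*_t=0$, this equals $-r_t^2$, which gives the second claim.

If $\beta<1$, it is at most $\beta\big((r_t^*)^2/(1-\beta)-r_t^2\big)$. The best $u$ has $\sum_t(r^*_t)^2\le T$. Summing gives $2R_{[T]}\le1/\beta+\beta T/(1-\beta)$, which equals $1+2\sqrt T$ for the stated step. ∎

### A.2 A Bernstein inequality for low-rank functions

Define

$$\psi(x)=\Big(1+\frac{3x}{4(d-2)}\Big)^{-(d-3)/2}.$$

**Lemma A.1.** *For real $|a|\le\frac12$ and $j\ge1$, we have $|P_j(a)|\le\psi(j)$ and $|P_j'(a)|\le\frac2{\sqrt3}\,j\,\psi(j-1)$.*

*Proof.* Put $\zeta=1-\xi^2$. Then $|\omega|^2=1-(1-a^2)\zeta\le e^{-3\zeta/4}$. Let $\Gamma\sim\chi^2_{d-2}$ be independent of $\xi$, so that $\zeta\Gamma\sim\chi^2_{d-3}$. By Jensen's inequality in $\Gamma$,

$$\mathbb E|\omega|^j\le\mathbb E e^{-3j\zeta/8}\le\mathbb E e^{-3j\zeta\Gamma/(8(d-2))}=\psi(j).$$

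For the derivative, use $P_j'=j\,\mathbb E[\omega^{j-1}\partial_a\omega]$ and $|\partial_a\omega|^2=1+a^2\xi^2/(1-a^2)\le\frac43$. ∎

**Lemma A.2.** *Let $F(z,k)=\sum_{i=1}^{n+1}g^i(z)\tilde g^i(k)$, where the factors are bounded measurable functions on $S$ that may depend on a random seed. Put*

$$f(a)=\mathbb E\int F\,d\mu_a,\qquad B^2=\sup_{a\in[-1,1]}\mathbb E\int F^2\,d\mu_a .$$

*Then $|f(\sigma)-f(-\sigma)|\le12\,p\,\sigma B$ for $0<\sigma\le\frac14$, with $p$ as in (2).*

*Proof.* Fix the seed. By (F1),

$$\int F\,d\mu_a=\sum_j\gamma_jP_j(a),\qquad \gamma_j=\sum_i\langle g^i_j,\tilde g^i_j\rangle.$$

The numbers $\gamma_j$ depend only on the tensor $\sum_ig^i\otimes\tilde g^i$. So we may compute them from its singular value decomposition, which has at most $n+1$ terms. For unit vectors $g,\tilde g\in L^2(S)$, Cauchy–Schwarz gives $\sum_j|\langle g_j,\tilde g_j\rangle|\le1$. Hence $\sum_j|\gamma_j|$ is at most the sum of the singular values, which is at most $\sqrt{n+1}\,\|F\|_{L^2(S\times S)}$.

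The product measure is a mixture of the $\mu_a$. Averaging over the seed therefore gives

$$f=\sum_j\bar\gamma_jP_j,\qquad\sum_j|\bar\gamma_j|\le\sqrt{n+1}\,B.$$

Split $f=f_{\rm lo}+f_{\rm hi}$ into the terms with $j\le p$ and those with $j>p$.

Since $\frac3{4(d-2)}\ge\frac1{2(d-3)}$, definition (2) gives $\sqrt{n+1}\,\psi(p)\le1$. Moreover $(x+1)\psi(x)$ is nonincreasing for $x\ge8$, because $x+\frac43(d-2)\le\frac{d-3}2(x+1)$ for $x\geq 8$ and $d\geq 6$. So on $[-\frac12,\frac12]$, Lemma A.1 gives $|f_{\rm hi}|\le B$, and $f_{\rm hi}$ is Lipschitz with constant $\frac2{\sqrt3}(p+1)B\le1.3\,pB$.

As $|f|\le B$, we get $|f_{\rm lo}|\le2B$ on that interval. By (F3), $|f_{\rm lo}'|\le\frac8{\sqrt3}pB\le4.7\,pB$ on $[-\frac14,\frac14]$. Thus $f$ is $6pB$-Lipschitz there. ∎

### A.3 Proof of Theorem 3.2 and its corollaries

Let $\max(w,1)\le m\le T/2$. Put $N=\lfloor T/(2m)\rfloor\ge T/(4m)$ and $\sigma=1/(4\sqrt m)$. Assume that

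$$\mathcal R_T\le\frac T{2048m},\qquad\text{and hence}\qquad\mathcal R_T\le\frac N{512}. \tag{4}$$

We will show that

$$\mathcal A_m\ge\frac m{576p^2}\qquad\text{and}\qquad\mathcal R_T\ge\frac m{576p^2}-\frac T{64m}. \tag{5}$$

*Step 1: the quiet stream.* Draw $z$ uniformly from $S$. The stream has $N$ rounds, each made of $m$ blanks followed by a *block* of $m$ tokens. Any remaining positions are blanks.

Given $z$, the blocks are independent. For each block, draw a uniform sign $s$ and a key $k$ uniform on the section $\langle z,k\rangle=s\sigma$. Present $k$ a total of $m$ times, with independent values in $\{\pm1\}$ of mean $s\sigma$. Write $\mathbb P_s$ for the law of this value vector $\mathbf v$, and $\mathbb P_0$ for the uniform law on $\{\pm1\}^m$.

Given $z$, the seed, the past and $k_t$, the value $v_t$ has mean $\langle z,k_t\rangle$. Therefore

$$\sum_t\mathbb E(\hat v_t-\langle z,k_t\rangle)^2=2\,\mathbb ER_{[T]}(z)\le2\mathcal R_T.$$

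Fix a block $I$ that contributes at most $2\mathcal R_T/N$ to this sum. Let $s,k,\mathbf v$ refer to that block, and let $X=\frac1m\sum_{t\in I}\hat v_t$. By Jensen's inequality and (4),

$$\mathbb E(X-s\sigma)^2\le\frac{2\mathcal R_T}{Nm}\le\frac{\sigma^2}{16}. \tag{6}$$

*Step 2: a common law for the values.* Let $\mathcal E=\{\mathbf v:|\sum_iv_i|\le\sqrt{2m}\}$. Chebyshev's inequality gives $\mathbb P_0(\mathcal E)\ge\frac12$. On $\mathcal E$, the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives

$$\frac{\mathbb P_s(\mathbf v)}{\mathbb P_0(\mathbf v)}=\prod_i(1+s\sigma v_i)\ge\exp\Big(-\frac{\sqrt2}4-\frac1{16}\Big)\ge\frac12.$$

So $\mathbb Q=\mathbb P_0(\cdot\mid\mathcal E)$ satisfies $\mathbb Q\le2\mathbb P_0$, and $\mathbb Q\le4\mathbb P_s$ for both signs.

*Step 3: low rank.* Let $h$ be the state just before $I$. The $m\ge w$ tokens before $I$ are blanks, so the gates used during $I$ depend only on $k$, $\mathbf v$ and the seed. Unrolling (1) gives

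$$X=\langle(h,1),\phi(k,\mathbf v)\rangle$$

for a bounded, seed-dependent function $\phi$ with values in $\mathbb R^{n+1}$. Given $z$ and the seed, $h$ is independent of $(k,\mathbf v)$. Define

$$F(z,k)=\big\langle\,\mathbb E[(h,1)\mid z,\text{seed}],\ \mathbb E_{\mathbf v\sim\mathbb Q}\,\phi(k,\mathbf v)\big\rangle .$$

This has the form required by Lemma A.2. Let $f$ and $B$ be as in that lemma.

Given $s$, we have $(z,k)\sim\mu_{s\sigma}$, and $\mathbf v\sim\mathbb P_s$ is independent of $z$, $k$, $h$ and the seed. So Jensen's inequality, the bound $\mathbb Q\le4\mathbb P_s$ and (6) give

$$\tfrac12\sum_{s=\pm1}\big(f(s\sigma)-s\sigma\big)^2\le4\,\mathbb E(X-s\sigma)^2\le\frac{\sigma^2}4 .$$

Hence $\sum_s|f(s\sigma)-s\sigma|\le\sigma$, and so $f(\sigma)-f(-\sigma)\ge\sigma$. Lemma A.2 now yields $B\ge1/(12p)$.

*Step 4: the probe stream.* For $a\in[-1,1]$, run the quiet stream until $I$ begins. In $I$, use a key uniform on the section $\langle z,k\rangle=a$, with values $\mathbf v\sim\mathbb P_0$. After $I$, use only blanks.

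Compare with $u=0$. The values in $I$ have conditional mean zero, and $\mathbb Q\le2\mathbb P_0$. So by Jensen's inequality,

$$\mathbb ER_I(0)=\tfrac12\sum_{t\in I}\mathbb E\hat v_t^2\ \ge\ \frac m2\,\mathbb EX^2\ \ge\ \frac m4\,\mathbb E\int F^2\,d\mu_a .$$

The supremum of the right side over $a$ is $mB^2/4\ge m/(576p^2)$. This proves the first half of (5), and hence part (a).

A token of an earlier block contributes $\frac12\mathbb E[(\hat v_t-\langle z,k_t\rangle)^2-\sigma^2]\ge-\sigma^2/2$ to $\mathbb ER_{[T]}(0)$. A blank contributes a nonnegative amount. The total outside $I$ is thus at least $-Nm\sigma^2/2\ge-T/(64m)$. This proves the second half of (5).

*Step 5: static regret.* Take $m=\max\{w,\lceil4p\sqrt T\rceil\}$.

Suppose first that $m\le T/2$. Since $m/(576p^2)\ge T/(36m)$, assumption (4) would imply $\mathcal R_T\ge(\frac1{36}-\frac1{64})T/m$, which contradicts (4). So $\mathcal R_T>T/(2048m)$.

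If $m>T/2$, the same bound follows from $\mathcal R_T\ge\frac12$. To see the latter, present one key from $S$ with a uniformly random sign as its value, and then only blanks.

Finally, $p\geq 8$ gives $2048\lceil4p\sqrt T\rceil\le10^4p\sqrt T$. This proves (b). ∎

**Proof of Corollary 3.3.** The one-token example gives $K\ge\frac12$. Let $m=\lfloor\sqrt T/(2048K)\rfloor$, so that $m\le T/2$.

If $m<\max(w,1)$, then $\sqrt T/(2048K)<T^{1/3}$, and so $K>T^{1/6}/2048$.

Otherwise $\mathcal R_T\le K\sqrt T\le T/(2048m)$, and Theorem 3.2(a) gives $K\sqrt m\ge m/(576p^2)$. Since $m\ge\sqrt T/(4096K)$, we obtain $K^3\ge c\sqrt T/p^4$. ∎

**Proof of Corollary 3.4.** There are at most $(n+1)^q-1$ nonconstant monomials of degree at most $q$ in $h_t$. They start at zero and evolve affinely with local coefficients, and the read-out is affine in them. Apply Theorem 3.2(b) to this recurrence, for which $p\le9+4q\log(n+1)$. ∎

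### A.4 Proof of Theorem 3.5

**Lemma A.3 (Products of section averages).** *Let $L\ge2$ be an integer, and let $d\ge5000L^3$, $1\le N\le2^L$ and $\rho=1/(136L)$. For any measurable $\alpha^1,\dots,\alpha^N:S\to[-1,1]$, the function*

$$\Psi(a)=\mathbb E_z\prod_{r=1}^N\mathsf T_a\alpha^r(z)$$

*is within $5N4^{-L}$, uniformly on $[-\rho,\rho]$, of a real polynomial of degree at most $L$.*

*Proof.* Put $\theta=1/(17L)$, so that $\rho=\theta/8$.

*Step 1: eigenvalues.* By (F2), $\|\xi\|_L\le\sqrt{L/(d-2)}\le\theta/4$. For complex $|a|\le\theta/2$ we have $|\omega|\le\theta/2+2|\xi|$, and so $\|\omega\|_L\le\theta$. Thus $|P_j(a)|\le\theta^j$ for $j\le L$. If $a$ is also real, then $|\omega|\le1$, and so $|P_j(a)|\le\theta^L$ for $j>L$.

*Step 2: one factor.* Fix $\alpha=\alpha^r$. Changing its sign only changes the sign of $\Psi$, so assume $\mathbb E\alpha\ge0$. Put $\delta=1-\alpha$, which takes values in $[0,2]$, and let $\tau=\mathbb E\delta+2^{-L}$. With $L'=L/(L-1)$,

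$$\|\delta\|_{L'}\le2^{1/L}(\mathbb E\delta)^{1-1/L}\le2\tau^{1-1/L}\le4\tau .$$

By Hölder's inequality and (F2),

$$\|\delta_j\|_2^2=\langle\delta,\delta_j\rangle\le4\tau L^{j/2}\|\delta_j\|_2.$$

A second use of (F2) gives $\|\delta_j\|_L\le4\tau L^j$. So $Z=\sum_{j=1}^L\theta^j|\delta_j|$ satisfies $\|Z\|_L\le4\tau\sum_{j\ge1}17^{-j}=\tau/4$. By Markov's inequality, $\Pr(Z>\tau)\le4^{-L}$.

Define the truncation $H_r(a,z)=\sum_{j\le L}P_j(a)\alpha_j(z)$. Note that $\alpha_j=-\delta_j$ for $j\geq 1$. Whenever $Z(z)\le\tau$, we therefore have, for all complex $|a|\le\theta/2$,

$$|H_r(a,z)|\le1-\mathbb E\delta+\tau=1+2^{-L}. \tag{7}$$

For real $|a|\le\theta/2$, Step 1 and Parseval's identity give

$$\|\mathsf T_a\alpha^r-H_r(a,\cdot)\|_2\le\theta^L\le4^{-L}. \tag{8}$$

*Step 3: the product.* Let $\mathcal G$ be the set of $z$ at which $Z\le\tau$ holds for all $N$ factors. Its complement has measure at most $N4^{-L}$. The function

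$$\tilde\Psi(a)=\mathbb E_z\Big[\mathbf 1_{\mathcal G}(z)\prod_rH_r(a,z)\Big]$$

is a real polynomial in $a$. By (7), it is bounded by $(1+2^{-L})^N\le3$ on the complex disc $|a|\le\theta/2$.

For real $a$ in this disc, replace the factors one at a time and use (8). This gives

$$|\Psi(a)-\tilde\Psi(a)|\le N4^{-L}+3N4^{-L}.$$

By Cauchy's estimates, the degree-$L$ Taylor polynomial of $\tilde\Psi$ has error at most $3\sum_{j>L}4^{-j}=4^{-L}$ on $|a|\le\theta/8$. Adding the errors proves the lemma. ∎

**Proof of the theorem.** Let $\rho=1/(136L)$ and $\varepsilon=\rho/(4L)=1/(544L^2)$.

*The streams.* Fix $a\in[-\rho,\rho]$ and draw $z$ uniformly from $S$. Call the times $t\equiv1\pmod{w+1}$ *active*. There are $N=\lceil T/(w+1)\rceil\le2^L$ of them. All other tokens are blanks.

At each active time, independently given $z$, draw a uniform sign $s_t$ and a point $y_t$ uniform on the section $\langle z,y_t\rangle=a$. Present $(k_t,v_t)=(s_ty_t,\ s_t\varepsilon)$. If $|a|\ge\varepsilon$, then $u=(\varepsilon/a)z$ has norm at most $1$ and fits the stream exactly.

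Define

$$f(a)=\frac1N\sum_{t\text{ active}}\mathbb E[s_t\hat v_t].$$

At $a=0$ the section is symmetric, so $s_t$ is independent of $k_t$, the past and the seed. Hence $f(0)=0$.

*Polynomial approximation.* For a diagonal recurrence,

$$\hat v_t=e_t+\sum_{i=1}^n\sum_{t'<t}c_{t,i}\,b_{t',i}\prod_{t'<r<t}(A_r)_{ii}.$$

Each window contains exactly one active token. So, for a fixed seed, $s_t\hat v_t$ is a sum of at most $nT$ terms, each equal to $W^2$ times a product of $[-1,1]$-valued functions of the separate pairs $(s_r,y_r)$.

Given $z$, these pairs are independent. After averaging over the signs, the expectation of each term is $W^2\Psi(a)$, with $\Psi$ as in Lemma A.3 and with factors that do not depend on $a$. Summing the terms, and averaging over $t$ and the seed, gives a polynomial $\pi$ of degree at most $L$ with

$$\max_{[-\rho,\rho]}|f-\pi|\le5nT^2W^24^{-L}\le\varepsilon/8 .$$

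The last inequality uses $2^L\ge2^{16}(nWT)^2$ and $2^L\ge L^2$.

*The contradiction.* Suppose that the expected total loss is at most $N\varepsilon^2/32$ for every $a$ with $\varepsilon\le|a|\le\rho$. The loss at an active time is $\frac12(s_t\hat v_t-\varepsilon)^2$, so Jensen's inequality gives $|f(a)-\varepsilon|\le\varepsilon/4$ for these $a$. Thus $g=\pi-\varepsilon$ satisfies

$$|g(a)|\le3\varepsilon/8\quad(\varepsilon\le|a|\le\rho),\qquad|g(0)|\ge7\varepsilon/8 .$$

The maximum $M$ of $|g|$ on $[-\rho,\rho]$ is therefore attained inside $(-\varepsilon,\varepsilon)$, within distance $\varepsilon$ of an endpoint of that interval. On $[-\varepsilon,\varepsilon]$, (F3) gives $|g'|\le2LM/\rho=M/(2\varepsilon)$. So $M\le3\varepsilon/8+M/2$, that is, $M\le3\varepsilon/4$. This contradicts $M\ge7\varepsilon/8$.

Hence some $a$ with $|a|\ge\varepsilon$, and some realization of its stream, give expected loss above

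$$\frac{N\varepsilon^2}{32}\ge10^{-7}\frac{T}{(w+1)L^4}.$$

On that stream the loss equals the regret. ∎

### A.5 Proof of Theorem 4.1 and Corollary 4.2

**Lemma A.4 (Translates of matrix powers).** *Let $\mathcal V_q$ be the span of the functions $G\mapsto((G+B)^j)_{ab}$ on $\mathbb R^{d\times d}$, over all matrices $B$, all $0\le j\le q$ and all entries $(a,b)$. Then*

$$\dim\mathcal V_q\le4^d\binom{q+d}d^2.$$

*Proof.* Work with formal power series in $s$, and put $E=s(I-sB)^{-1}$. By Cramer's rule,

$$\sum_js^j(G+B)^j=\frac{\operatorname{adj}(I-sB-sG)}{\det(I-sB)}\cdot\frac1{\det(I-EG)} .$$

By multilinearity and Laplace expansion, each entry of the adjugate is a linear combination of minors of $G$, with coefficients independent of $G$. Counting the empty minor, there are $\binom{2d}d\le4^d$ minors.

For the last factor, MacMahon's identity $\det(I-X)^{-1}=\sum_i\operatorname{tr}\operatorname{Sym}^iX$ gives

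$$\frac1{\det(I-EG)}=\sum_{i\ge0}\operatorname{tr}\big(\operatorname{Sym}^iE\cdot\operatorname{Sym}^iG\big).$$

The $i$-th term is divisible by $s^i$. So for $j\le q$, each entry of the coefficient of $s^j$ lies in the span of the products of a minor of $G$ with an entry of $\operatorname{Sym}^iG$, for $i\le q$. This span does not depend on $B$. The number of such entries is

$$\sum_{i\le q}\binom{i+d-1}{d-1}^2\le\binom{q+d}d^2. \qquad ∎$$

**Proof of Theorem 4.1.** Set

$$\lambda=R/2\ge1,\qquad J=\lfloor R/(2d\Lambda)\rfloor\ge1,\qquad m=\lceil T/J\rceil.$$

There are at most $J$ chunks.

*Step 1: regret with exact inverses.* Run (3) with $\pi(G)=(I+G)^{-1}$. Consider one chunk, index its tokens from $1$, and let $u_0$ be the value of $y$ at its start. Define

$$\Omega_t(u)=\lambda\|u-u_0\|^2+\sum_{r\le t}(\langle u,k_r\rangle-v_r)^2 .$$

Its minimizer is $u_t=(I+G_t)^{-1}y_t$. Put $\ell_t=k_t^\top(I+G_{t-1})^{-1}k_t/\lambda$. The Sherman–Morrison formula gives

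$$\hat v_t=\frac{\langle u_{t-1},k_t\rangle}{1+\ell_t},\qquad \min\Omega_t-\min\Omega_{t-1}=\frac{(v_t-\langle u_{t-1},k_t\rangle)^2}{1+\ell_t}.$$

Now $v_t-\hat v_t$ is a convex combination of $v_t-\langle u_{t-1},k_t\rangle$ and $v_t$, with weights $1/(1+\ell_t)$ and $\ell_t/(1+\ell_t)$. Since $|v_t|\le 1$ and $\ell_t/(1+\ell_t)\le\log(1+\ell_t)$,

$$(v_t-\hat v_t)^2\le\min\Omega_t-\min\Omega_{t-1}+\log(1+\ell_t).$$

Over the chunk, the logarithms sum to $\log\det(I+G)\le d\Lambda$. Let $\Omega$ be the final objective and $u'$ its minimizer. Then $\min\Omega\le\Omega(u)-\lambda\|u-u'\|^2$ for every $u$, so

$$2R_{\rm chunk}(u)\le\lambda\|u-u_0\|^2-\lambda\|u-u'\|^2+d\Lambda .$$

The next chunk starts from $u'$. Summing over chunks gives $R_{[T]}\le(\lambda+Jd\Lambda)/2\le R/2$.

*Step 2: polynomial inverses.* Every matrix to which $\pi$ is applied is symmetric, with spectrum in $[0,\kappa]$ for $\kappa=m/\lambda$. Let $\mathsf C_{q+1}$ be the Chebyshev polynomial of degree $q+1$. Define a polynomial $\pi$ of degree $q$ by

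$$1-(1+x)\pi(x)=\frac{\mathsf C_{q+1}(1-2x/\kappa)}{\mathsf C_{q+1}(1+2/\kappa)} .$$

The denominator is at least $\frac12\exp\big(2(q+1)/\sqrt{1+\kappa}\big)$. So the choice $q=\lceil\frac12\sqrt{1+\kappa}\,\log(18T^4)\rceil$ ensures that

$$|\pi(x)-(1+x)^{-1}|\le\eta:=1/(9T^4)\qquad\text{on }[0,\kappa].$$

In the exact run, $\|y\|\le T$ always. Each use of $\pi$ turns an error $\Delta$ in $y$ into an error of at most $(1+\eta)\Delta+\eta T$. A prediction involves at most $T$ such uses, so it differs from the exact prediction by at most $3\eta T^2\le1$.

Exact predictions have size at most $T$. Each loss therefore changes by at most $3T\cdot3\eta T^2$, and the total loss by at most $9\eta T^4=1\le R/2$. Hence $\mathcal R_T\le R$.

*Step 3: linearity.* Let $\Phi(G)$ list a basis of $\mathcal V_q$. This space contains the constants and is invariant under translation. So $\Phi(G+B)=M(B)\Phi(G)$, where the matrix $M(B)$ is polynomial in $B$.

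Take the state $h=\Phi(G)\otimes(1,y)$. The update in (3) is linear in $h$, with coefficients that depend only on the current token. The prediction is linear in $h$, with coefficients that depend only on $k_t$. The end-of-chunk map $h\mapsto\Phi(0)\otimes(1,\pi(G)y)$ is also linear. Subtracting the initial state puts the layer in the form (1) with $w=0$.

*Step 4: dimension.* By Lemma A.4 and $\binom{q+d}d\le(e(1+q/d))^d$,

$$n\le(d+1)\,4^d\binom{q+d}d^2\le\big(8(1+q/d)\big)^{2d}.$$

Since $J\ge R/(4d\Lambda)$ and $R\le\sqrt T$, we have

$$1+\kappa\le2+\frac{8d\Lambda T}{R^2}\le\frac{10d\Lambda T}{R^2}.$$

Thus $1+q/d\le C\Lambda^{3/2}\sqrt T/R$, which proves the theorem. ∎

**Proof of Corollary 4.2.** The upper bound is Theorem 4.1. For the lower bound, Theorem 3.2(b) with $w\le\sqrt T$ gives $R\ge10^{-4}\sqrt T/p$. Substitute $p\le2d(n+1)^{1/(d-3)}$ and solve for $n$. ∎
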